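# A note on block thresholding in a shifted curves model: a short proof of the rates of convergence

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short and self-contained proof of the risk bound of Chesneau and Fadili (2009) for wavelet block thresholding in the randomly shifted curves model. The shift density is known, and its Fourier coefficients are bounded below in modulus by a multiple of $(1+|\ell|^\delta)^{-1}$. For a large enough threshold constant, the bound holds on the Besov balls $B^s_{p,r}(M)$ with $s>1/p$ and $s>(1/p-1/2)(2\delta+1)$. The rate is $n^{-2s/(2s+2\delta+1)}$, with an extra logarithmic factor when $p<2$. The proof controls the effect of the shifts by a single variance computation, and the Gaussian noise by the Laplace transform of a squared normal variable. It also lowers the power of the logarithm and removes the need for a known bound on the Fourier coefficients of the pattern.

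**Keywords** Shifted curves · Deconvolution · Block thresholding · Oracle inequality · Besov balls

## 1 Introduction

### 1.1 Model and motivation

The data are $n$ curves satisfying

$$
dY_m(t)=f(t-\tau_m)\,dt+\epsilon\,dW_m(t),\qquad t\in[0,1],\quad m\in\{1,\dots,n\}. \tag{1}
$$

The pattern $f$ is unknown, one-periodic and square-integrable on $[0,1]$, and the noise level $\epsilon>0$ is fixed and known. The $W_m$ are independent standard Brownian motions. The unobserved shifts $\tau_m$ are i.i.d. with a known density $g$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\mathbb L^2([0,1])$, and

$$
\mathcal F(h)(\ell)=\int_0^1h(t)e^{-2i\pi\ell t}\,dt,\qquad \theta_\ell=\mathcal F(f)(\ell),\qquad \gamma_\ell=\mathbb E\big(e^{-2i\pi\ell\tau_1}\big).
$$

Bigot and Gadat (2010) recast (1) as a deconvolution problem and studied term-by-term thresholding, along the lines of Johnstone et al. (2004). Chesneau and Fadili (2009) used instead the blockwise James–Stein rule (BlockJS) of Cai (1999); block thresholding of wavelet coefficients was studied earlier by Hall et al. (1998). Suppose that $|\gamma_\ell|$ is of order $(1+|\ell|^\delta)^{-1}$ with $\delta>1$, that a bound $C_*$ on $\sup_\ell|\theta_\ell|$ is known, and that the threshold constant is large enough. Their Theorem 1 states that, for $p,r\in[1,\infty)$ and $s>1/p$, the quadratic risk of BlockJS over $B^s_{p,r}(M)$ is at most a constant times

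$$
\begin{cases}
n^{-2s/(2s+2\delta+1)}, & p\ge2,\\
(\log n/n)^{2s/(2s+2\delta+1)}, & 1\le p<2,\ \ s>(1/p-1/2)(2\delta+1).
\end{cases} \tag{2}
$$

Their proof, the only one we know of, rests on four results: the general minimax theorem of Chesneau et al. (2010), moment bounds of Bigot and Gadat up to order four, the inequality of Talagrand (1994), and that of Cirelson et al. (1976). Most of it is devoted to showing that, in each block, the error caused by the shifts stays below the threshold with high probability.

### 1.2 Contribution

We prove this theorem without any of these four results. The point is that the error caused by the shifts need not be compared with the threshold at all. At frequency $\ell$ this error is proportional to $\theta_\ell$, so it inherits the smoothness of $f$. Its expected energy, summed over all the frequencies that the estimator uses, is therefore already within the target rate. A deterministic inequality shows that such a perturbation costs BlockJS at most a constant times its energy. Only the Gaussian noise remains to be thresholded, and an explicit Laplace transform handles it.

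The argument gives slightly more than (2). The bound $C_*$, the upper bound on $|\gamma_\ell|$ and the restriction $\delta>1$ are not needed, and the power of the logarithm for $p<2$ is smaller.

Several ingredients have precedents. The variance of the shift error appears in the risk decomposition for linear estimators of Bigot and Gadat (2010, Proposition 1) and Bigot et al. (2010, Lemma 2.1). Closest in spirit to this note, Bigot et al. (2010, Section 2.4.3) show that this term may be ignored when a spectral cut-off is selected, with no loss in rate on Sobolev balls. The comparison with a blockwise oracle is the method of Cai (1999). Deterministic bounds on the loss of a thresholding rule are classical; see Delyon and Juditsky (1996) and, for blocks, Klopp and Noskov (2026, Lemma C.1). Our Proposition 1 is a variant that allows an arbitrary additive perturbation. What we add is its use, together with Bessel's inequality, to remove the shifts from the nonlinear analysis. None of the statistical results just cited is used in the proofs.

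### 1.3 Paper organization

Section 2 collects the facts on wavelets and Besov balls that we need. Section 3 states the assumption on $g$ and separates the two sources of noise. The estimator is recalled in Section 4. The results are stated in Section 5 and proved in Section 6.

Throughout, $C$ is a positive constant that may change from line to line. It may depend on the fixed parameters of the model, the estimator and the Besov ball, but not on $n$, $f$ or any running index. For a vector $x$, $|x|_b$ is its $\ell^b$ norm and $|x|=|x|_2$. We write $\wedge$ for the minimum, $\vee$ for the maximum, and $a_+=a\vee0$.

## 2 Wavelets and Besov balls

### 2.1 Periodized Meyer wavelets

Let $\phi_{j,k}$ and $\psi_{j,k}$, $0\le k<2^j$, be the periodized Meyer scaling functions and wavelets (Meyer 1992). There is an integer $j_*\ge0$ such that, for every $J\ge j_*$, the functions $\phi_{J,k}$ and $\psi_{j,k}$, $j\ge J$, form an orthonormal basis of $\mathbb L^2([0,1])$.

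The Fourier transforms $\widehat\phi$ and $\widehat\psi$ of the father and mother wavelets are bounded and vanish outside $[-8\pi/3,8\pi/3]$. Since $|\mathcal F(\psi_{j,k})(\ell)|=2^{-j/2}|\widehat\psi(2\pi\ell2^{-j})|$, and likewise for $\phi$,

$$
|\mathcal F(\phi_{j,k})(\ell)|\vee|\mathcal F(\psi_{j,k})(\ell)|\le C2^{-j/2}\,\mathbf 1_{\{|\ell|\le2^{j+1}\}}. \tag{3}
$$

No other property of the basis will be used. We set $\alpha_{j,k}=\langle f,\phi_{j,k}\rangle$ and $\beta_{j,k}=\langle f,\psi_{j,k}\rangle$, and write $\alpha_j=(\alpha_{j,k})_k$ and $\beta_j=(\beta_{j,k})_k$.

### 2.2 Besov balls

For $M,s>0$ and $p,r\in[1,\infty]$, the ball $B^s_{p,r}(M)$ consists of the functions $f$ such that

$$
|\alpha_{j_*}|_p+\Big|\big(2^{j(s+1/2-1/p)}|\beta_j|_p\big)_{j\ge j_*}\Big|_r\le M .
$$

The other usual conventions only change the radius by a constant factor. As $\beta_j$ has $2^j$ entries, Hölder's inequality gives, on this ball,

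$$
|\beta_j|_b\le M2^{-j(s+1/2-1/b)},\qquad 1\le b\le p,\quad j\ge j_*. \tag{4}
$$

## 3 Preliminaries

### 3.1 Assumption on the density $g$

We assume that, for some $c_g>0$ and $\delta>0$,

$$
|\gamma_\ell|\ge c_g\,(1+|\ell|^\delta)^{-1},\qquad \ell\in\mathbb Z. \tag{A}
$$

This is the lower half of assumption $(A_g)$ in Chesneau and Fadili (2009). We put $D=2\delta+1$.

### 3.2 Reformulation with two sources of noise

Following Bigot and Gadat (2010), let

$$
\hat\theta_\ell=\frac1{n\gamma_\ell}\sum_{m=1}^n\int_0^1e^{-2i\pi\ell t}\,dY_m(t).
$$

By (1), $\hat\theta_\ell=\theta_\ell+u_\ell+v_\ell$, where

$$
u_\ell=\frac{\theta_\ell}{\gamma_\ell}\Big(\frac1n\sum_{m=1}^ne^{-2i\pi\ell\tau_m}-\gamma_\ell\Big),\qquad
v_\ell=\frac{\epsilon}{\sqrt n\,\gamma_\ell}\int_0^1e^{-2i\pi\ell t}\,dW(t),
$$

and $W=n^{-1/2}\sum_mW_m$ is a standard Brownian motion. For a trigonometric polynomial $h$, define

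$$
U(h)=\sum_\ell u_\ell\,\overline{\mathcal F(h)(\ell)},\qquad V(h)=\sum_\ell v_\ell\,\overline{\mathcal F(h)(\ell)}.
$$

The empirical coefficients are $\hat\alpha_{j,k}=\sum_\ell\hat\theta_\ell\overline{\mathcal F(\phi_{j,k})(\ell)}$ and $\hat\beta_{j,k}=\sum_\ell\hat\theta_\ell\overline{\mathcal F(\psi_{j,k})(\ell)}$. By Parseval's identity,

$$
\hat\alpha_{j,k}=\alpha_{j,k}+U(\phi_{j,k})+V(\phi_{j,k}),\qquad
\hat\beta_{j,k}=\beta_{j,k}+U(\psi_{j,k})+V(\psi_{j,k}). \tag{5}
$$

The real and imaginary parts of the $v_\ell$ are jointly Gaussian and centered, and $\mathbb E(v_\ell\overline{v_{\ell'}})=\epsilon^2n^{-1}|\gamma_\ell|^{-2}\mathbf 1_{\{\ell=\ell'\}}$. For $|\ell|\le2^{j+1}$, (A) gives $|\gamma_\ell|^{-1}\le2c_g^{-1}2^{\delta(j+1)}$. Hence, for every $h$ of degree at most $2^{j+1}$,

$$
\mathbb E|V(h)|^2\le\sigma_j^2\|h\|^2,\qquad\text{where}\quad \sigma_j^2=4^{\delta+1}c_g^{-2}\epsilon^2\,2^{2\delta j}/n. \tag{6}
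$$

## 4 The estimator

Let

$$
L=\lfloor\log n\rfloor,\qquad J_1=\lfloor\log_2L\rfloor,\qquad J_2=\big\lfloor D^{-1}\log_2(n/\log n)\big\rfloor,
$$

with $n$ large enough that $j_*\le J_1\le J_2$. For $J_1\le j\le J_2$, let $\mathcal B_j$ be the partition of $\{0,\dots,2^j-1\}$ into consecutive blocks of length $L$. The last block is shorter if $L$ does not divide $2^j$. Since $2^j>L/2$,

$$
\operatorname{Card}(\mathcal B_j)\le3\cdot2^j/L. \tag{7}
$$

For $B\in\mathcal B_j$, we denote by $\beta_{j,B}$, $\hat\beta_{j,B}$, $U_{j,B}$ and $V_{j,B}$ the vectors with entries $\beta_{j,k}$, $\hat\beta_{j,k}$, $U(\psi_{j,k})$ and $V(\psi_{j,k})$, $k\in B$.

The James–Stein map with threshold $t>0$ is

$$
S_t(y)=\big(1-t^2/|y|^2\big)_+\,y,\qquad S_t(0)=0.
$$

Given constants $\lambda,\Lambda>0$, set $t_j^2=\lambda\Lambda^2L\,2^{2\delta j}/n$ for all $j$. The BlockJS estimator is

$$
\hat f_n=\sum_{k=0}^{2^{J_1}-1}\hat\alpha_{J_1,k}\phi_{J_1,k}+\sum_{j=J_1}^{J_2}\sum_{B\in\mathcal B_j}\sum_{k\in B}\big(S_{t_j}(\hat\beta_{j,B})\big)_k\,\psi_{j,k}. \tag{8}
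$$

The estimator of Chesneau and Fadili (2009) is the case $\Lambda=\epsilon\vee C_*$.

## 5 Main results

### 5.1 Minimax theorem

**Theorem 1** *Consider model (1) under (A), and let $\hat f_n$ be given by (8) with fixed constants*

$$
\Lambda\ge\epsilon,\qquad\lambda\ge2^{2\delta+5}c_g^{-2}. \tag{9}
$$

*Let $M>0$, $p,r\in[1,\infty]$, $s>1/p$ and $s>(1/p-1/2)(2\delta+1)$. Then there is a constant $C$ such that, for all large $n$,*

$$
\sup_{f\in B^s_{p,r}(M)}\mathbb E\|\hat f_n-f\|^2\le C\varphi_n,
$$

*where*

$$
\varphi_n=\begin{cases}
n^{-2s/(2s+2\delta+1)}, & p\ge2,\\
n^{-2s/(2s+2\delta+1)}\,(\log n)^{(2/p-1)(2\delta+1)/(2s+2\delta+1)}, & 1\le p<2.
\end{cases}
$$

The last condition on $s$ is automatic when $p\ge2$. When $p<2$ it reads $(2/p-1)(2\delta+1)<2s$, so the power of $\log n$ in $\varphi_n$ is strictly smaller than in (2). Theorem 1 therefore contains Theorem 1 of Chesneau and Fadili (2009). Putting $\delta=0$ in the formula for $\varphi_n$ gives the rate obtained by Cai (1999) for direct observations.

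We prove upper bounds only. A lower bound of order $n^{-2s/(2s+2\delta+1)}$ is given by Bigot and Gadat (2010, Theorem 3) under further conditions, including $s>2\delta+1$ and a two-sided bound on $|\gamma_\ell|$.

The theorem follows from three propositions. The first is deterministic, and treats its two error terms differently: $u$ is charged its full energy, and $v$ only its excess over the threshold.

**Proposition 1** *For any $t>0$ and any $x,u,v\in\mathbb C^d$,*

$$
|S_t(x+u+v)-x|^2\le17\Big(\big(|x|^2\wedge t^2\big)+|u|^2+\big(|v|^2-t^2\big)_+\Big).
$$

The second bounds the total energy of the shift error. Let $\mathcal H_n$ be the orthonormal family of the functions $\phi_{J_1,k}$ and $\psi_{j,k}$ appearing in (8), and put $\rho=2s/(2s+D)$.

**Proposition 2** *Under the assumptions of Theorem 1, for any $f\in B^s_{p,r}(M)$,*

$$
\mathbb E\sum_{h\in\mathcal H_n}|U(h)|^2\le Cn^{-\rho}.
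$$

The third bounds the excess of the Gaussian error.

**Proposition 3** *Under (A) and (9), for any $j\in\{J_1,\dots,J_2\}$ and any $B\in\mathcal B_j$,*

$$
\mathbb E\big(|V_{j,B}|^2-t_j^2\big)_+\le4e\,\sigma_j^2/n.
$$

### 5.2 On the choice of the threshold

Condition (9) serves only to ensure that $t_j^2\ge8L\sigma_j^2$ in Proposition 3, which concerns the Gaussian noise alone. One may thus take $\Lambda=\epsilon$, and the estimator then requires no information on $f$. This settles, as far as rates are concerned, the difficulty with $C_*$ raised by Chesneau and Fadili (2009, Section 5.2). For term-by-term thresholding, a threshold free of $f$ was already used by Bigot and Gadat (2010, Proposition 4). We have not optimized the constant in (9).

## 6 Proofs

### 6.1 Proof of Proposition 1

For every $y\in\mathbb C^d$,

$$
|S_t(y)-y|\le t,\qquad|S_t(y)|\le2(|y|-t)_+.
$$

Both bounds are clear if $|y|\le t$. If $|y|>t$, the left-hand sides equal $t^2/|y|$ and $(|y|-t)(1+t/|y|)$ respectively.

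Take $y=x+u+v$ and $w=|u|+(|v|-t)_+$, so that $|y-x|\le t+w$. The first bound gives $|S_t(y)-x|\le2t+w$. The second gives $|S_t(y)|\le2|x|+2w$, and hence $|S_t(y)-x|\le3|x|+2w$. Therefore

$$
|S_t(y)-x|\le3(|x|\wedge t)+2|u|+2(|v|-t)_+.
$$

We conclude by the Cauchy–Schwarz inequality and the bound $(|v|-t)_+^2\le(|v|^2-t^2)_+$. $\square$

### 6.2 Proof of Proposition 2

Expand $f$ in the wavelet basis from level $j_*$. By (3), level $j$ contributes to $\theta_\ell$ only if $2^{j+1}\ge|\ell|$. By (3) and (4) with $b=1$, its contribution is then at most $C2^{-j/2}|\beta_j|_1\le C2^{-js}$ in modulus. The scaling functions only change the constant at level $j_*$. Summing the geometric series,

$$
|\theta_\ell|\le C(1+|\ell|)^{-s}.
$$

Since the shifts are i.i.d., this bound and (A) give

$$
\mathbb E|u_\ell|^2=\frac{|\theta_\ell|^2(1-|\gamma_\ell|^2)}{n|\gamma_\ell|^2}\le C\,\frac{(1+|\ell|)^D}{n}\,(1+|\ell|)^{-2s-1}.
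$$

Let $N=2^{J_2+1}$. For $|\ell|\le N$, the ratio $(1+|\ell|)^D/n$ is bounded, because $2^{DJ_2}\le n$. As $\rho<1$, this ratio is at most a constant times its own $\rho$-th power.

By (3), every $h\in\mathcal H_n$ has degree at most $N$, so $U(h)$ is the inner product of $\sum_{|\ell|\le N}u_\ell e^{2i\pi\ell t}$ with $h$. Bessel's inequality yields

$$
\mathbb E\sum_{h\in\mathcal H_n}|U(h)|^2\le\sum_{|\ell|\le N}\mathbb E|u_\ell|^2\le Cn^{-\rho}\sum_{\ell\in\mathbb Z}(1+|\ell|)^{\rho D-2s-1}.
$$

The series converges since $\rho D<2s$. $\square$

### 6.3 Proof of Proposition 3

Let $d=\operatorname{Card}(B)\le L$, and regard $V_{j,B}$ as a centered Gaussian vector in $\mathbb R^{2d}$. Its component along a unit vector $a\in\mathbb C^d$ is $\operatorname{Re}V\big(\sum_{k\in B}a_k\psi_{j,k}\big)$, which has variance at most $\sigma_j^2$ by (6). The eigenvalues $\mu_1,\dots,\mu_{2d}$ of its covariance matrix are thus at most $\sigma_j^2$. Diagonalizing this matrix, we get

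$$
\mathbb E\exp\Big(\frac{|V_{j,B}|^2}{4\sigma_j^2}\Big)=\prod_{i=1}^{2d}\Big(1-\frac{\mu_i}{2\sigma_j^2}\Big)^{-1/2}\le2^d\le e^L.
$$

By (9), $t_j^2\ge8L\sigma_j^2$. Using $z_+\le e^z$ with $z=(|V_{j,B}|^2-t_j^2)/(4\sigma_j^2)$, and then $L>\log n-1$, we obtain

$$
\mathbb E\big(|V_{j,B}|^2-t_j^2\big)_+\le4\sigma_j^2e^{L-2L}\le4e\,\sigma_j^2/n.\qquad\square
$$

### 6.4 Proof of Theorem 1

Let $f\in B^s_{p,r}(M)$, $q=p\wedge2$ and $\nu=2/q-1$. Then $\varphi_n=n^{-\rho}(\log n)^{\nu(1-\rho)}$, and the assumptions on $s$ give $\nu D<2s$. Define

$$
R_j=\sum_{B\in\mathcal B_j}\big(|\beta_{j,B}|^2\wedge t_j^2\big)\quad(J_1\le j\le J_2),\qquad R_j=|\beta_j|^2\quad(j>J_2).
$$

*Reduction to a deterministic sum.* Expand $\|\hat f_n-f\|^2$ in the wavelet basis and use (5). Apply (6) to the scaling coefficients and Proposition 1 to each block. This gives

$$
\frac1{17}\,\mathbb E\|\hat f_n-f\|^2\le\mathbb E\sum_{h\in\mathcal H_n}|U(h)|^2+2^{J_1}\sigma_{J_1}^2+\sum_{j=J_1}^{J_2}\sum_{B\in\mathcal B_j}\mathbb E\big(|V_{j,B}|^2-t_j^2\big)_++\sum_{j\ge J_1}R_j.
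$$

The first term is at most $Cn^{-\rho}$ by Proposition 2. The second is at most $C(\log n)^D/n$. By Proposition 3, the third is at most $Cn^{-2}\sum_{j\le J_2}2^{Dj}\le C/n$. All three are thus at most $C\varphi_n$, and it remains to bound $\sum_{j\ge J_1}R_j$.

*Two bounds for $R_j$.* By (7),

$$
R_j\le\operatorname{Card}(\mathcal B_j)\,t_j^2\le C\,2^{Dj}/n,\qquad J_1\le j\le J_2. \tag{10}
$$

We claim also that $R_j\le Ct_j^{2-q}|\beta_j|_q^q$ for every $j\ge J_1$.

- For $j\le J_2$, this follows by summing over the blocks the inequalities $|x|^2\wedge t^2\le t^{2-q}|x|^q\le t^{2-q}|x|_q^q$, valid for $q\le2$.
- For $j>J_2$, we have $2^{Dj}>n/\log n\ge n/(2L)$, so that $2^{-j}\le Ct_j^2$. Since $s>1/p$, (4) gives $|\beta_{j,k}|\le|\beta_j|_p\le M2^{-j/2}\le Ct_j$. Hence $|\beta_{j,k}|^2\le Ct_j^{2-q}|\beta_{j,k}|^q$, and we sum over $k$.

Inserting the value of $t_j$ and (4) with $b=q$, and noting that $\nu q/2=1-q/2$, we obtain

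$$
R_j\le C\big(2^{Dj}/n\big)^{1-q/2}\big(L^\nu2^{-2sj}\big)^{q/2},\qquad j\ge J_1. \tag{11}
$$

*Summation.* Let $j_0=\lfloor(2s+D)^{-1}\log_2(nL^\nu)\rfloor$. Then $J_1\le j_0\le J_2$ for large $n$, and

$$
2^{Dj_0}/n\le C\varphi_n,\qquad L^\nu2^{-2sj_0}\le C\varphi_n.
$$

The bounds (10) increase geometrically in $j$. The bounds (11) decrease geometrically, with ratio $2^{(\nu D-2s)q/2}<1$. Using (10) for $j\le j_0$ and (11) for $j>j_0$, we get

$$
\sum_{j\ge J_1}R_j\le C\,2^{Dj_0}/n+C\big(2^{Dj_0}/n\big)^{1-q/2}\big(L^\nu2^{-2sj_0}\big)^{q/2}\le C\varphi_n.
$$

The constants do not depend on $f$, so Theorem 1 is proved. $\square$
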